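\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DP}[2]{\langle #1, #2\rangle}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Conformal mirror descent via tangent planes]{Conformal mirror descent via tangent planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conformal mirror descent, introduced by Kainth, Wong and Rudzicz, is the gradient flow for the metric of a logarithmic divergence. We give a short proof of their formula for its dynamics under the $\lambda$-mirror map. The dual variable is a quotient formed from the slope and the intercept of a tangent plane, and the formula is the quotient rule. Evaluating the same plane at a minimizer gives their convergence bound. No conjugate function or inverse mirror map is needed. We also show by an example that the accompanying $O(1/t)$ rate needs a hypothesis beyond strict convexity, and we supply one.
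\end{abstract}

\maketitle

\section{Introduction}

A divergence gives rise to a Riemannian metric, and hence to a gradient flow. For a Bregman divergence this is the {\it Hessian gradient flow} \cite{ABB04}, the continuous time form of {\it mirror descent} \cite{NY83, RM15}. Much of its appeal lies in the mirror map, a change of variable after which the inverse metric disappears from the equation. The {\it logarithmic divergences} of Pal and Wong \cite{PW18, W18} deform the Bregman divergence by a parameter $\lambda \neq 0$. They come with their own conjugation, the {\it $\lambda$-duality} \cite{WZ21}, and their own mirror map.

Kainth, Wong and Rudzicz \cite{KWR22} named the corresponding flow {\it conformal mirror descent}. Their main theorem \cite[Theorem 1]{KWR22} states that the $\lambda$-mirror map again removes the inverse metric, at the price of a scalar factor and a rank-one term. Their proof starts from the self-dual form of the divergence, which involves the $\lambda$-conjugate of the generator. It recovers the metric as a mixed second derivative, factors the result, and inverts the factors by the Sherman--Morrison formula and the invertibility of the $\lambda$-mirror map. We know of no other proof in the literature. They go on to identify the flow as a time change of a Hessian flow and to bound its optimality gap \cite[Theorems 2 and 4]{KWR22}.

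We show that none of this duality theory is needed. It suffices to follow the {\it tangent plane} of an ordinary convex function along the flow. The motion of the plane is found by one application of the product rule. Its height at the origin gives the main theorem, and its height at a minimizer gives the bound.

Section \ref{sec:background} recalls the definitions and expresses them through tangent planes. In Section \ref{sec:flow} we prove the main theorem, the time change and the bound, all under the original hypotheses and without using any result from the papers cited.

One assertion of \cite[Theorem 4]{KWR22}, the rate $O(1/t)$ for strictly convex objectives, is false if one assumes only that the conformal flow exists for all time. In Section \ref{sec:clock} we give a counterexample. We also prove the rate whenever the underlying Hessian flow exists for all time, which is the setting of \cite[Theorem 2]{KWR22}, and in two further cases. Section \ref{sec:discussion} relates the argument to earlier work.

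{\it Notation}: Vectors are columns, $\DP{\cdot}{\cdot}$ and $|\cdot|$ are the Euclidean inner product and norm, and $I_d$ is the identity matrix. A dot denotes the derivative in $t$. Results of \cite{KWR22} are numbered as in the arXiv version.

\section{From $\lambda$-duality to tangent planes} \label{sec:background}

\subsection{Generator, mirror map and metric}
Fix $\lambda \neq 0$ and an open convex set $\Theta \subset \R^d$. For a smooth function $\varphi : \Theta \to \R$ we write
\[
u = e^{\lambda \varphi}, \qquad \Phi = \frac{u - 1}{\lambda}, \qquad \zeta = \nabla \Phi = u \nabla \varphi.
\]

\begin{definition}[Regular generator \cite{WZ21, KWR22}]
The function $\varphi$ is {\it regular $c_\lambda$-convex} if $\nabla^2 \Phi$ is positive definite and $1 - \lambda \DP{\nabla \varphi(\theta)}{\theta} > 0$ on $\Theta$. Its {\it $\lambda$-mirror map} and its {\it metric} are
\begin{equation} \label{eqn:definitions}
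\eta = \frac{\nabla \varphi(\theta)}{1 - \lambda \DP{\nabla \varphi(\theta)}{\theta}}, \qquad
G_\lambda = \nabla^2 \varphi + \lambda (\nabla \varphi)(\nabla \varphi)^\top = \frac{1}{u} \nabla^2 \Phi.
\end{equation}
\end{definition}

The last equality follows by differentiating $\nabla \Phi = u \nabla \varphi$. From now on $\varphi$ is regular $c_\lambda$-convex, and $\Pi_\lambda(\theta) = 1 + \lambda \DP{\theta}{\eta}$.

\subsection{Tangent planes}
The tangent plane of $\Phi$ at $\theta \in \Theta$ is the affine function
\[
\ell_\theta(x) = \Phi(\theta) + \DP{\zeta}{x - \theta}, \qquad x \in \R^d.
\]
By convexity $\ell_\theta \leq \Phi$ on $\Theta$, and the gap is the {\it Bregman divergence} ${\bf B}_\Phi[x : \theta] = \Phi(x) - \ell_\theta(x)$.

The plane can be evaluated at the origin whether or not $0 \in \Theta$. Put
\[
w = 1 + \lambda \ell_\theta(0) = u - \lambda \DP{\zeta}{\theta} = u \left(1 - \lambda \DP{\nabla \varphi(\theta)}{\theta}\right) > 0.
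\]
Multiplying the numerator and the denominator of $\eta$ by $u$, we get
\begin{equation} \label{eqn:quotients}
\eta = \frac{\zeta}{w}, \qquad \Pi_\lambda(\theta) = \frac{w + \lambda \DP{\theta}{\zeta}}{w} = \frac{u}{w}.
\end{equation}

\section{Conformal mirror descent} \label{sec:flow}

\subsection{Representations of the flow}

\begin{definition}[Conformal mirror descent \cite{KWR22}]
For a differentiable objective $f : \Theta \to \R$, a {\it conformal mirror descent} is a differentiable curve $(\theta_t)$ in $\Theta$, started at time $0$, such that
\begin{equation} \label{eqn:flow}
G_\lambda(\theta_t) \dot{\theta}_t = - \nabla f(\theta_t).
\end{equation}
\end{definition}

We write $u_t, \zeta_t, \eta_t, w_t, \ell_t$ for the objects of Section \ref{sec:background} at $\theta = \theta_t$. Since $\dot{\zeta}_t = \nabla^2 \Phi(\theta_t) \dot{\theta}_t$, multiplying \eqref{eqn:flow} by $u_t$ gives the equivalent equation
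\begin{equation} \label{eqn:slope}
\dot{\zeta}_t = - u_t \nabla f(\theta_t).
\end{equation}
Now differentiate $\ell_t(x) = \Phi(\theta_t) + \DP{\zeta_t}{x - \theta_t}$ with $x$ fixed. The two terms containing $\dot{\theta}_t$ cancel, leaving
\begin{equation} \label{eqn:plane}
\dot{\ell}_t(x) = \DP{\dot{\zeta}_t}{x - \theta_t} = u_t \DP{\nabla f(\theta_t)}{\theta_t - x}, \qquad x \in \R^d.
\end{equation}
The main theorem comes from the case $x = 0$.

\begin{theorem}[Dual dynamics; {\cite[Theorem 1]{KWR22}}] \label{thm:main}
Every solution of \eqref{eqn:flow} satisfies
\[
\dot{\eta}_t = - \Pi_\lambda(\theta_t) \left( I_d + \lambda \eta_t \theta_t^\top \right) \nabla f(\theta_t).
\]
\end{theorem}

\begin{proof}
By \eqref{eqn:plane} we have $\dot{w}_t = \lambda \dot{\ell}_t(0) = \lambda u_t \theta_t^\top \nabla f(\theta_t)$. The quotient rule for $\eta_t = \zeta_t / w_t$ and \eqref{eqn:slope} give
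\[
\dot{\eta}_t = \frac{\dot{\zeta}_t - \eta_t \dot{w}_t}{w_t} = - \frac{u_t}{w_t} \left( I_d + \lambda \eta_t \theta_t^\top \right) \nabla f(\theta_t),
\]
and $u_t / w_t = \Pi_\lambda(\theta_t)$ by \eqref{eqn:quotients}.
\end{proof}

Equation \eqref{eqn:slope} differs only by the factor $u_t$ from the Hessian gradient flow of $\Phi$, namely
\begin{equation} \label{eqn:hessian}
\frac{\dd}{\dd s} \nabla \Phi(\tilde{\theta}_s) = - \nabla f(\tilde{\theta}_s).
\end{equation}
As in \cite{KWR22}, this factor is absorbed by the {\it clock}
\[
\tau_t = \int_0^t u_s \, \dd s = \int_0^t e^{\lambda \varphi(\theta_s)} \, \dd s.
\]

\begin{theorem}[Time change; {\cite[Theorem 2]{KWR22}}] \label{thm:time}
Let $\tilde{\theta}$ solve \eqref{eqn:hessian}, and let $\dot{s}_t = u(\tilde{\theta}_{s_t})$ with $s_0 = 0$. Then $\theta_t = \tilde{\theta}_{s_t}$ solves \eqref{eqn:flow} and \eqref{eqn:slope}, and $s_t = \tau_t$.
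\end{theorem}

\begin{proof}
We have $\dot{s}_t = u_t$, so $s_t = \tau_t$ and the chain rule turns \eqref{eqn:hessian} into \eqref{eqn:slope}.
\end{proof}

\subsection{Convergence of the objective}
For the rest of the paper, $f$ is convex and continuously differentiable, $\theta^* \in \Theta$ minimizes $f$, and $(\theta_t)_{t \geq 0}$ solves \eqref{eqn:flow}. The values $f(\theta_t)$ do not increase, since their derivative is $-\dot{\theta}_t^\top G_\lambda(\theta_t) \dot{\theta}_t$. Taking $x = \theta^*$ in \eqref{eqn:plane} and using convexity, we see that the plane rises at the minimizer:
\begin{equation} \label{eqn:rise}
\dot{\ell}_t(\theta^*) \geq u_t \left( f(\theta_t) - f(\theta^*) \right) \geq 0.
\end{equation}
It can never rise above $\Phi(\theta^*)$, and this gives the bound below.

To pass from values to points we use an elementary fact. Let $h$ be convex on $\Theta$ with a unique minimizer $z$, and let the closed ball of radius $r > 0$ about $z$ lie in $\Theta$. The minimum $m_r$ of $h - h(z)$ on its boundary sphere is positive, and convexity along rays gives
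\begin{equation} \label{eqn:growth}
h(x) - h(z) \geq \frac{m_r}{r} |x - z| \qquad \text{for } x \in \Theta \text{ with } |x - z| \geq r.
\end{equation}

\begin{theorem}[Convergence; cf.~{\cite[Theorem 4]{KWR22}}] \label{thm:convergence}
For $t > 0$, let $\hat{\theta}_t = \tau_t^{-1} \int_0^t \theta_s u_s \, \dd s$.
\begin{enumerate}
\item[(i)] We have
\begin{equation} \label{eqn:bound}
\max \{ f(\hat{\theta}_t), f(\theta_t) \} - f(\theta^*) \leq \frac{{\bf B}_\Phi[\theta^* : \theta_0]}{\tau_t}.
\end{equation}
\item[(ii)] Suppose that $\theta^*$ is the only minimizer, as happens when $f$ is strictly convex. Then $\theta_t \to \theta^*$ if and only if $\tau_t \to \infty$. In that case $\tau_t / t \to u(\theta^*)$, and $f(\hat{\theta}_t) - f(\theta^*) = O(1/t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Integrating \eqref{eqn:rise} and using $\ell_t(\theta^*) \leq \Phi(\theta^*)$, we obtain
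\[
\int_0^t \left( f(\theta_s) - f(\theta^*) \right) u_s \, \dd s \leq \ell_t(\theta^*) - \ell_0(\theta^*) \leq {\bf B}_\Phi[\theta^* : \theta_0].
\]
The integral is at least $\tau_t (f(\hat{\theta}_t) - f(\theta^*))$ by Jensen's inequality, and at least $\tau_t (f(\theta_t) - f(\theta^*))$ by monotonicity.

(ii) If $\tau_t \to \infty$, then $f(\theta_t) \to f(\theta^*)$ by (i), and \eqref{eqn:growth} with $h = f$ and $r$ arbitrarily small gives $\theta_t \to \theta^*$. If $\theta_t \to \theta^*$, then $\dot{\tau}_t \to u(\theta^*) > 0$, so $\tau_t / t \to u(\theta^*)$ and $\tau_t \to \infty$. The rate now follows from \eqref{eqn:bound}.
\end{proof}

The logarithmic divergence has played no role so far, but its monotonicity \cite[Lemma 3.1]{KWR22} is also contained in \eqref{eqn:rise}. Indeed, its definition can be rewritten as
\begin{align*}
{\bf L}_{\lambda, \varphi}[x : \theta]
&= \varphi(x) - \varphi(\theta) - \tfrac{1}{\lambda} \log \left( 1 + \lambda \DP{\nabla \varphi(\theta)}{x - \theta} \right) \\
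&= \varphi(x) - \tfrac{1}{\lambda} \log \left( 1 + \lambda \ell_\theta(x) \right).
\end{align*}
For either sign of $\lambda$ this is a decreasing function of $\ell_\theta(x)$ wherever it is defined. Hence ${\bf L}_{\lambda, \varphi}[\theta^* : \theta_t]$ does not increase.

\section{Long time behaviour of the clock} \label{sec:clock}

The last sentence of \cite[Theorem 4]{KWR22} asserts the rate $O(1/t)$ for strictly convex $f$ without the condition $\tau_t \to \infty$. Its proof infers $\theta_t \to \theta^*$ from the decrease of ${\bf L}_{\lambda, \varphi}[\theta^* : \theta_t]$. We first give three situations in which the conclusion is correct, and then show that it can fail.

\subsection{Sufficient conditions}

\begin{proposition}[Divergence of the clock] \label{prop:clock}
Each of the following implies that $\tau_t \to \infty$.
\begin{enumerate}
\item[(i)] The curve $(\theta_t)$ arises as in Theorem \ref{thm:time} from a Hessian flow $(\tilde{\theta}_s)$ in $\Theta$ which is defined for all $s \geq 0$.
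\item[(ii)] We have $\lambda > 0$, and $1 + \lambda \DP{x}{\eta_0} > 0$ for all $x \in \Theta$.
\item[(iii)] The minimizer is unique, and $|\nabla \Phi| \to \infty$ along every sequence in $\Theta$ converging to a boundary point.
\end{enumerate}
In case (ii), $f(\hat{\theta}_t) - f(\theta^*) = O(1/t)$ even if the minimizer is not unique.
\end{proposition}

\begin{proof}
If the trajectory lies in a compact subset of $\Theta$, then $\dot{\tau}_t = u_t$ has a positive lower bound, so $\tau_t \to \infty$.

(i) If $\tau_t \leq S < \infty$ for all $t$, the trajectory lies in the compact set $\{ \tilde{\theta}_s : 0 \leq s \leq S \}$, a contradiction.

(ii) By \eqref{eqn:quotients}, $1 + \lambda \ell_0(x) = w_0 (1 + \lambda \DP{x}{\eta_0}) > 0$ on $\Theta$. Therefore
\[
u(x) = 1 + \lambda \ell_0(x) + \lambda {\bf B}_\Phi[x : \theta_0] > \lambda {\bf B}_\Phi[x : \theta_0].
\]
By \eqref{eqn:growth} with $h = {\bf B}_\Phi[\, \cdot : \theta_0]$, we get $u > \lambda m_r$ outside a small closed ball about $\theta_0$. On the ball $u$ has a positive minimum. Thus $c = \inf_\Theta u > 0$ and $\tau_t \geq ct$, and \eqref{eqn:bound} gives the rate.

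(iii) Since $f(\theta_t) \leq f(\theta_0)$, the trajectory is bounded by \eqref{eqn:growth}. Let $K \subset \Theta$ be a closed ball of radius $r > 0$ about $\theta^*$. For every unit vector $v$, \eqref{eqn:rise} gives
\[
\ell_0(\theta^*) + r \DP{\zeta_t}{v} \leq \ell_t(\theta^* + r v) \leq \max_K \Phi.
\]
So $\zeta_t = \nabla \Phi(\theta_t)$ is bounded, and the closure of the trajectory contains no boundary point. It is therefore a compact subset of $\Theta$.
\end{proof}

The positivity in (ii) is among the standing properties listed in \cite[Section 2.3]{KWR22}. Granting it, the rate holds for $\lambda > 0$ with no strict convexity at all. We state it as a hypothesis because it is not automatic when $\lambda > 0$; see the remark after \cite[Definition 2.5]{WZ21}. When $\lambda < 0$ it always holds, since $1 + \lambda \ell_\theta \geq u > 0$ on $\Theta$, but it does not imply the rate.

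\subsection{A flow that stalls}
The Hessian flow may reach, in finite time, a boundary point at which $u$ vanishes. The conformal flow can then exist for all time and converge to that point.

\begin{example}[Strict convexity is not enough] \label{ex:stall}
Let $\lambda \in \{-2, 2\}$, write $\theta = (a, b) \in \R^2$, and set
\[
f(a, b) = \tfrac{1}{2} a^2 + b^2, \qquad
u(a, b) = 40 (b - 3a + 2) + \tfrac{\lambda}{2} \left( (a - 2)^2 + (b - 4)^2 \right).
\]
For $\lambda = -2$, let $\Theta$ be the open disc $\{ u > 0 \}$. For $\lambda = 2$, let $\Theta = \{ b > 3a - 2, \ |\theta| < 10 \}$. In both cases $\Theta$ is open and convex, contains the minimizer $\theta^* = 0$, and has $u > 0$. Put $\varphi = \lambda^{-1} \log u$. Then $\nabla^2 \Phi = I_2$, and
\[
w = u - \DP{\nabla u}{\theta} = 80 + 10 \lambda - \tfrac{\lambda}{2} |\theta|^2 > 0 \quad \text{on } \Theta.
\]
So $\varphi$ is regular $c_\lambda$-convex, and the flow is $\dot{\theta}_t = - u_t \nabla f(\theta_t)$.

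On the parabola $b = a^2$ we have $b - 3a + 2 = (a - 1)(a - 2)$ and
\[
u(a, a^2) = (a - 2) \left[ 40 (a - 1) + \tfrac{\lambda}{2} (a - 2) \left( 1 + (a + 2)^2 \right) \right].
\]
For $2 < a \leq 3$ the bracket is at least $40 - 26 > 0$, and $a^2 + a^4 \leq 90$. Hence this arc lies in $\Theta$ in both cases. Let $a_t$ solve
\[
\dot{a}_t = - a_t \, u(a_t, a_t^2), \qquad a_0 = 3.
\]
The right side is a polynomial in $a_t$ which vanishes at $2$ and is negative on $(2, 3]$. So $a_t$ exists for all $t \geq 0$, stays in $(2, 3]$, and decreases to $2$. The curve $\theta_t = (a_t, a_t^2)$ satisfies $\dot{\theta}_t = - u_t \, (a_t, 2 a_t^2) = - u_t \nabla f(\theta_t)$, so it is the conformal mirror descent started at $(3, 9)$.

The coordinates of $\theta_t$, and hence those of $\hat{\theta}_t$, exceed $2$ and $4$ respectively. Although $f$ is strongly convex, we conclude that
\[
f(\hat{\theta}_t) - f(\theta^*) > 18 \qquad \text{for all } t > 0.
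\]
This is consistent with Theorem \ref{thm:convergence}, because $\tau_t = \log (3 / a_t) \to \log (3/2)$.
\end{example}

\section{Discussion and related work} \label{sec:discussion}

The flow, Theorems \ref{thm:main} and \ref{thm:time} (including \eqref{eqn:slope}) and the bound on $f(\hat{\theta}_t)$ are due to Kainth, Wong and Rudzicz \cite{KWR22}. They derive the dynamics of $\eta_t$ and of $\zeta_t$ by separate arguments. Our simplification is that the first follows from the second by the quotient rule, through the same identity \eqref{eqn:plane} that yields convergence.

The ingredients have appeared before. The relation between $\lambda$-duality and the ordinary Legendre duality of $\Phi$, under which the dual variables differ by a scalar factor, is developed by Zhang and Wong \cite{ZW22}. The role of the origin as a reference point is explained in \cite{WZ21}. The coefficients of the affine function $1 + \lambda \ell_\theta$ are essentially the conormal field used by Wong and Yang \cite[Theorem 3]{WY19} to connect logarithmic divergences with affine differential geometry.

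For $x \in \Theta$, and up to the time change, \eqref{eqn:plane} is the standard formula for the derivative of a Bregman divergence along a Hessian flow; see Alvarez, Bolte and Brahic \cite[equation (24)]{ABB04}. Writing it for the plane makes it available at the origin, which may lie outside $\Theta$. Our proof of Theorem \ref{thm:convergence}(i) is the classical argument behind \cite[Proposition 4.1]{ABB04}, run with the clock $\tau_t$, and \cite{KWR22} already notes that the bound can be obtained from the Hessian case. Condition (iii) of Proposition \ref{prop:clock} is the Legendre condition of \cite[Theorem 4.1]{ABB04}. Those authors point out that without it a Hessian flow may leave its domain. Example \ref{ex:stall} shows that the conformal factor can postpone this exit forever, so that global existence gives no warning of it.

A natural next step is discrete time. The Euler schemes in the variables $\zeta$ and $\eta$ proposed in \cite{KWR22} can both be read as rules for moving a tangent plane of $\Phi$. It would be interesting to know whether a discrete form of \eqref{eqn:rise} leads to a common analysis of the two.

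\end{document}
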